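\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{float}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Sparse Symmetrizing Preconditioners for Nonlinear GMRES Applied to Generic Five-Point Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Windowed nonlinear GMRES, applied to the Richardson iteration with preconditioner $P$, is known to reproduce right-preconditioned GMRES when $AP$ is symmetric or shifted skew-symmetric and GMRES does not stagnate. In this work, we ask whether such a $P$ can be sparse. We answer the question for almost every matrix $A$ with the five-point pattern on an $N\times N$ grid. For a nonzero shift, the least possible number of nonzeros of $P$ lies between $N^3/3$ and $9N^3$, and the upper bound comes from an explicit formula. If $P$ only couples points at distance at most $R$, where $1\le R\le N/20$, then $P=SA^T$ with a local matrix $S$, so that the method solves weighted normal equations. The same form, with a sparse $S$, is forced for an arbitrary pattern with $s$ nonzeros per row and column once $N$ exceeds a constant times $s^6$. If instead $P^{-1}$ has such a pattern, then a sparse product and one application of $P$ solve the system exactly. Finally, we bound the conditioning of $AP$ in the local symmetric case, and we transfer the results to centered discretizations of convection-diffusion-reaction equations with almost every choice of nodal coefficients.
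\end{abstract}

\section{Introduction}

Nonlinear GMRES (NGMRES) \cite{washio} speeds up a fixed-point iteration by combining a window of earlier iterates. The window determines the cost of a step, so it is valuable to know when a short window loses nothing. In this work, we study whether preconditioning can bring a sparse nonsymmetric system into that situation.

Consider $Ax=b$, with $A$ real and invertible, and the preconditioned Richardson iteration
\begin{equation*}
q(x)=x+P(b-Ax).
\end{equation*}
NGMRES($m$) computes
\begin{equation*}
x_{k+1}=q(x_k)+\sum_{i=0}^{\min\{k,m\}}\beta_i^{(k)}\big(q(x_k)-x_{k-i}\big),
\end{equation*}
with coefficients that minimize the 2-norm $\|Ax_{k+1}-b\|$. We call an invertible $P$ {\bf admissible} for $A$ if
\begin{equation}\label{eq:adm}
(AP)^T=AP\qquad\text{or}\qquad AP=\tau I+K,\quad \tau\in\mathbb{R},\quad K^T=-K.
\end{equation}
Extending work of Greif and He \cite{greifhe}, He \cite[Theorem 2.4]{he} proved that for admissible $P$ and every $m\ge1$, NGMRES($m$) generates the iterates of right-preconditioned GMRES as long as the GMRES residual norms decrease strictly. He then suggested treating a nonsymmetric $A$ by constructing such a $P$ and using $m=1$. The two classes in \eqref{eq:adm} are, apart from matrices with minimal polynomials of low degree, the real matrices with optimal three-term recurrences in the theorem of Faber and Manteuffel \cite{faber}. That theorem concerns a given matrix, and it leaves open what a preconditioner can achieve.

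Admissible preconditioners always exist, and there are two obvious families. If $S$ is symmetric and invertible, then $P=SA^T$ gives the weighted normal equations $ASA^Ty=b$, and $P=(SA)^{-1}$ requires a solver for $A$. Every matrix also has an admissible $P$ that is itself symmetric \cite{taussky}, but the general algorithms produce dense matrices \cite{dopico}. For Toeplitz and multilevel Toeplitz matrices, a permutation is admissible \cite{pestanawathen,pestana}. The closest earlier work is that of Manguo\u{g}lu and Mehrmann \cite{mm}, who fix a sparsity pattern for $P$ and make $AP$ approximately shifted skew-symmetric by least squares. We know of no result on how sparse an exact solution can be. This leads to our question: \emph{does a typical sparse matrix have an admissible preconditioner that is sparse, or has a sparse inverse, other than the obvious ones with a sparse $S$?}

We consider five-point matrices on an $N\times N$ grid, the pattern of the test problems in \cite{he}. We obtain the following results.
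\begin{itemize}
\item For every invertible five-point matrix, we construct $P$ with $AP=I+K$, $K^T=-K$, and at most $9N$ nonzeros per row. For almost every five-point matrix, any such $P$ has at least $1^2+2^2+\cdots+N^2$ nonzeros. Both bounds have versions for general graphs.
\item For almost every five-point matrix and $1\le R\le N/20$, the admissible preconditioners of stencil radius at most $R$ are exactly the matrices $SA^T$, where $S$ is invertible, symmetric or skew-symmetric, and of radius at most $R-1$.
\item For almost every five-point matrix and $N\ge c_1s^6$, with an absolute constant $c_1$, we treat arbitrary patterns with at most $s$ nonzeros in each row and column. If an admissible $P$ has such a pattern, then $P=SA^T$. If $P^{-1}$ has such a pattern, then $A^{-1}=PS$. In both cases $S$ has $O(s^2)$ nonzeros per row.
\item We show that these statements hold for centered discretizations of convection-diffusion-reaction equations with almost every choice of nodal coefficients. If the coefficients are bounded, the diffusion is bounded away from zero, $R/N$ is small and $AP$ is symmetric definite, then the condition number of $AP$ is at least a constant times $(N/R)^4$.
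\end{itemize}

For large generic five-point systems, the answer to the question is therefore no. The results concern the exact condition \eqref{eq:adm}, and they do not exclude approximate symmetrization or matrices with special structure.

Section \ref{sec:tools} collects properties of generic five-point matrices. Section \ref{sec:skew} treats a nonzero shift, and section \ref{sec:class} classifies the sparse admissible preconditioners. Section \ref{sec:examples} discusses convection-diffusion problems, and section \ref{sec:con} concludes.

\section{Properties of generic five-point matrices}\label{sec:tools}

Vectors and matrices are indexed by the grid $V=\{1,\dots,N\}^2$, with distance $|i-j|=|i_1-j_1|+|i_2-j_2|$. Points at distance one are neighbors. We write $M_{IJ}$ for a submatrix. A matrix $M$ has {\bf radius} at most $R$, an integer, if $M_{ij}=0$ for $|i-j|>R$. It is {\bf $s$-sparse} if each row and each column has at most $s$ nonzeros. A five-point matrix is a matrix of radius at most one.

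A five-point matrix $A$ is {\bf generic} if its entries $a_{ij}$, $|i-j|\le1$, are algebraically independent over $\mathbb{Q}$. Almost every five-point matrix is generic. The property is preserved by transposition and by reflections of the grid, and it implies that all principal submatrices are invertible. Throughout, $G=A^{-1}$. The derivative of $G$ in the direction $\dot A$ is $-G\dot AG$.

\subsection{Counting parameters and paths}

The first lemma is a standard way of comparing the number of equations with the number of unknowns.

\begin{lemma}\label{lem:count}
Let $A$ be generic, and let $\Phi(A,p)$ be a vector of polynomials with rational coefficients in the entries of $G$ and of a real vector $p$. Assume that $\Phi(A,p)=0$. Then the derivative of $\Phi(\cdot,p)$ at $A$ in any five-point direction $\dot A$ lies in the range of the Jacobian $\partial_p\Phi(A,p)$.
\end{lemma}
\begin{proof}
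By algebraic independence, $\partial/\partial a_{ij}$ is a derivation of the field $\mathbb{Q}(A)\subset\mathbb{R}$. In characteristic zero, it extends to a derivation $\delta$ of $\mathbb{Q}(A,p)$ \cite[Chapter VIII, \S5]{lang}. Applying $\delta$ to $\Phi(A,p)=0$ gives $\partial\Phi/\partial a_{ij}=-\partial_p\Phi\,\delta p$. The claim follows by taking linear combinations.
\end{proof}

We say that $I\subset V$ is {\bf linked} to $J\subset V$ if there are $|I|$ vertex-disjoint paths from $I$ to $J$, where paths of length zero are allowed. A set $C$ {\bf separates} $I$ from $J$ if every path from $I$ to $J$ meets $C$. By Menger's theorem, the least size of such a set equals the largest number of disjoint paths from $I$ to $J$. The next lemma is well known; see, for example, \cite{woude}.

\begin{lemma}\label{lem:link}
Let $A$ be generic and let $I$ be linked to $J$. Then $G_{IJ}$ and $G_{JI}$ have rank $|I|$. In particular, $G_{II}$ is invertible.
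\end{lemma}
\begin{proof}
Replace $J$ by the set of endpoints of the paths. By Jacobi's identity, $\det G_{IJ}=\pm\det A_{V\setminus J,V\setminus I}/\det A$. Send each nonfinal point of a path to its successor, and each point off the paths to itself. This bijection from $V\setminus J$ to $V\setminus I$ contributes a monomial to the numerator that no other term cancels. For $G_{JI}$, use $A^T$.
\end{proof}

Let $C\subset V$ with $|C|<N$. The horizontal and vertical grid lines that miss $C$ all lie in one connected component of $V\setminus C$. We denote the complement of that component by $\overline C$. It contains $C$, and each of its points lies on a horizontal line and on a vertical line that meet $C$. Hence
\begin{equation}\label{eq:hull}
\begin{gathered}
\overline C\text{ meets at most }|C|\text{ vertical lines},\qquad |\overline C|\le|C|^2,\\
\text{each connected component of }\overline C\text{ has diameter less than }2|C|.
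\end{gathered}
\end{equation}
A path that starts in $\overline C$ stays in $\overline C$ up to its first point in $C$.

\begin{lemma}\label{lem:source}
Let $A$ be generic, let $Aw$ be supported in $F$, let $C\subset V$, and put $z=(G_{CC})^{-1}w_C$.
\begin{enumerate}
\item[(a)] We have $w=G_{VC}z$ on $C$ and on each component of $V\setminus C$ that misses $F$.
\item[(b)] Assume that $C$ is a smallest set separating $F$ from a set $Z$, that $|C|<N$, and that $Z\not\subset\overline C$. Then $C$ is linked to $Z$, every point of $\overline C$ is at distance less than $2|C|$ from $F$, and $w=G_{VC}z$ on $Z$ and outside $\overline C$. If $w_Z=0$, then $w$ is supported in $\overline C$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vector $v=w-G_{VC}z$ vanishes on $C$. On a component $\Gamma$ as in (a), we have $0=(Av)_\Gamma=A_{\Gamma\Gamma}v_\Gamma$. Thus $v_\Gamma=0$.

In (b), the connected set $V\setminus\overline C$ meets $Z$, so $F\subset\overline C$. No component of $V\setminus C$ meets both $F$ and $Z$, and the formula for $w$ follows from (a). There are $|C|$ disjoint paths from $F$ to $Z$, each containing exactly one point of $C$. Their final parts link $C$ to $Z$. Their initial parts join every point of $C$ to $F$ within $\overline C$. Hence each component of $\overline C$ meets $F$, and \eqref{eq:hull} gives the distance bound. Finally, $w_Z=0$ gives $G_{ZC}z=0$, so $z=0$ by Lemma \ref{lem:link}.
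\end{proof}

\subsection{Products of solutions in a corner}

Define the level $\ell(i)=i_1+i_2-1$, the diagonals $D_k=\{i:\ell(i)=k\}$, and the triangles $\Omega_t=\{i:\ell(i)\le t\}$. Note that $|D_k|=\min\{k,2N-k\}$. For $1\le t\le N$, let
\begin{equation*}
\mathcal{H}_t(A)=\{w\in\mathbb{R}^{\Omega_t}:\ A_{\Omega_{t-1}\Omega_t}w=0\}.
\end{equation*}
The next lemma borrows two ideas from discrete inverse problems. Solutions that vanish on one side of a diagonal were used by Curtis and Morrow \cite{curtis}. Products of solutions describe the linearized inverse problem; see \cite{boyer}.

\begin{lemma}\label{lem:prod}
Let $A$ be generic. Let $\{w^\beta\}$ and $\{u^\alpha\}$ be linearly independent families in $\mathcal{H}_t(A)$ and $\mathcal{H}_t(A^T)$, respectively.
\begin{enumerate}
\item[(a)] The functions $i\mapsto w^\beta_iw^{\beta'}_i$, $\beta\le\beta'$, are linearly independent on $\Omega_t$.
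\item[(b)] The functions $(i,j)\mapsto u^\alpha_iw^\beta_j$ are linearly independent on the set of pairs $i,j\in\Omega_t$ with $|i-j|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The claims say that certain linear maps on a symmetric square and on a tensor product are injective. It suffices to prove them for one basis of each space.

For $2\le k\le t$, the block $A_{D_{k-1}D_k}$ is a $(k-1)\times k$ bidiagonal matrix with nonzero entries on both diagonals. It is surjective, and its kernel is spanned by a vector without zero entries. Solving level by level, we obtain for each $1\le k\le t$ an element $w^k\in\mathcal{H}_t(A)$ that vanishes on $\Omega_{k-1}$ and has no zero on $D_k$. Since $A_{\Omega_{k-1}\Omega_{k-1}}$ is invertible, an element of $\mathcal{H}_t(A)$ that vanishes on $D_k$ vanishes on $\Omega_k$. Hence $w^1,\dots,w^k$ are independent on $D_k$, and $w^1,\dots,w^t$ is a basis. Construct $u^1,\dots,u^t$ in the same way for $A^T$.

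Consider a nontrivial relation among the products. Let $k$ be the least value taken by the larger of the two indices in a term with nonzero coefficient. On $\Omega_k$, only the terms whose larger index is $k$ remain.

In (a), this gives $w^k_i\sum_{l\le k}c_{lk}w^l_i=0$ on $D_k$. So all $c_{lk}$ vanish, a contradiction. In (b), it gives
\begin{equation*}
u^k_i\sum_{l\le k}c_{kl}w^l_j+w^k_j\sum_{l<k}c_{lk}u^l_i=0,\qquad i,j\in\Omega_k,\quad|i-j|\le1.
\end{equation*}
Taking $i\in D_{k-1}$ and a neighbor $j\in D_k$ shows that $c_{lk}=0$ for $l<k$. Taking $i=j\in D_k$ then shows that $c_{kl}=0$ for $l\le k$, again a contradiction.
\end{proof}

\section{Preconditioners with a nonzero shift}\label{sec:skew}

If $AP=\tau I+K$ with $\tau\ne0$, we may divide $P$ by $\tau$. The condition becomes
\begin{equation}\label{eq:skew}
AP+P^TA^T=2I,\qquad\text{or equivalently}\qquad PG^T+GP^T=2GG^T.
\end{equation}
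Every solution is invertible, because $I+K$ is. The solution $P=G$ has $N^4$ nonzeros for generic $A$. We show that the least possible number is of order $N^3$.

\subsection{An explicit construction}

For an arbitrary square matrix $A$, call distinct indices $i,j$ adjacent if $a_{ij}\ne0$ or $a_{ji}\ne0$. An elimination tree is a rooted tree on the indices in which, of any two adjacent indices, one is an ancestor of the other. Each index counts as its own ancestor. Let $\mathcal{T}_{ij}$ be the subtree rooted at the highest ancestor of $i$ that is not an ancestor of $j$. If $i$ is an ancestor of $j$, let $\mathcal{T}_{ij}$ be empty.

\begin{theorem}\label{thm:upper}
Let $A$ be any invertible real matrix with an elimination tree. Define $P=(AW)^T$, where
\begin{equation}\label{eq:W}
W_{ij}=\sum_{k\notin\mathcal{T}_{ij}}G_{ik}G_{jk}+\sum_{k\in\mathcal{T}_{ji}}G_{ik}G_{jk}.
\end{equation}
Then $P$ satisfies \eqref{eq:skew}, and $P_{ji}=0$ unless $i$ is an ancestor of $j$ or is adjacent to one. In particular, for every invertible five-point matrix, \eqref{eq:skew} has a solution with at most $9N$ nonzeros per row.
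\end{theorem}
\begin{proof}
From \eqref{eq:W}, $W+W^T=2GG^T$. Since $W=GP^T$, this is \eqref{eq:skew}.

Assume that $i$ is neither an ancestor of $j$ nor adjacent to one. An index $i'$ adjacent to $i$ is a descendant of $i$, or an ancestor of $i$ that is not an ancestor of $j$. In both cases $i'\in\mathcal{T}_{ij}$, and therefore $\mathcal{T}_{i'j}=\mathcal{T}_{ij}$ and $\mathcal{T}_{ji'}=\mathcal{T}_{ji}$. It follows that
\begin{equation*}
(AW)_{ij}=\sum_{k\notin\mathcal{T}_{ij}}(AG)_{ik}G_{jk}+\sum_{k\in\mathcal{T}_{ji}}(AG)_{ik}G_{jk}=0,
\end{equation*}
because $AG=I$, $i\in\mathcal{T}_{ij}$, and $\mathcal{T}_{ij}\cap\mathcal{T}_{ji}=\emptyset$.

On the grid, we use nested dissection \cite{george}. From a rectangle with sides at most $a$, remove a middle vertical segment, and then a middle horizontal segment of each half. Repeat on the remaining rectangles, whose sides are at most $a/2$. Arrange each segment as a chain in the tree, above the parts that it separates. The ancestors of $j$ lie in a sequence of segments with at most $(N+N/2)(1+1/2+\cdots)=3N$ points in total. A neighbor of one of these segments lies beside it or in an earlier segment of the sequence. This gives at most $9N$ points.
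\end{proof}

Formula \eqref{eq:W} uses $A^{-1}$. It establishes the existence of a solution with this sparsity, and we do not propose it as an algorithm.

\subsection{A lower bound of the same order}

\begin{theorem}\label{thm:lower}
Let $A$ be generic and let $P$ satisfy \eqref{eq:skew}. For $1\le t\le N$, the rows of $P$ indexed by $D_t$ contain at least $t(t+1)/2$ nonzeros. In total, $P$ has at least $N(N+1)(2N+1)/6$ nonzeros. Moreover, if $P$ has radius at most $R$, where $R\ge1$, then $10R\ge N+1$.
\end{theorem}

The idea is to rescale one row of $A$. In the second equation of \eqref{eq:skew}, the change of the left side can be absorbed by rescaling a column of $P$. The change of the right side must therefore be attainable within the pattern of $P$.

\begin{proof}
Let $X=D_t$, let $p$ list the nonzero entries of $P_{XV}$, and define
\begin{equation*}
\Phi(A,p)=P_{XV}G_{XV}^T+G_{XV}P_{XV}^T-2G_{XV}G_{XV}^T,
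\end{equation*}
where $M_{IJ}^T$ means $(M_{IJ})^T$. Then $\Phi(A,p)=0$. The range $\mathcal{R}$ of $\partial_p\Phi$ consists of the matrices $Y+Y^T$ with $Y=G_{XV}\dot P_{XV}^T$, where $\dot P$ is supported in the pattern of $P$.

For $k\in V$, let $E_k=e_ke_k^T$ and $g_k=G_{XV}e_k$. In the direction $\dot A=E_kA$, the derivative of $G$ is $-GE_k$, and that of $\Phi$ is
\begin{equation*}
-(P_{XV}E_k)G_{XV}^T-G_{XV}(P_{XV}E_k)^T+4g_kg_k^T.
\end{equation*}
This matrix lies in $\mathcal{R}$ by Lemma \ref{lem:count}. So does the sum of its first two terms. Thus $g_kg_k^T\in\mathcal{R}$ for all $k$.

The rows of $G_{XV}$, restricted to $\Omega_t$, belong to $\mathcal{H}_t(A^T)$. They are independent, since $G_{XX}$ is invertible. By Lemma \ref{lem:prod}(a) for $A^T$, the matrices $g_kg_k^T$ span all symmetric matrices of order $t$. Hence $\dim\mathcal{R}=t(t+1)/2$, and $p$ has at least this many entries. The same argument applies at the opposite corner, so the total is at least
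\begin{equation*}
\sum_{t=1}^{N}\frac{t(t+1)}2+\sum_{t=1}^{N-1}\frac{t(t+1)}2=\sum_{t=1}^Nt^2.
\end{equation*}

Finally, let $P$ have radius at most $R$, and take $t=N$. Column $x$ of $Y$ equals $w_X$ for a vector $w$ such that $Aw$ is supported within distance $R$ of $x$. By Lemma \ref{lem:source}(a), $w_X$ is determined linearly by the values of $w$ at the at most $4R$ points at distance $R$ from $x$ and at the at most $R$ points of $X$ at smaller distance. Thus $N(N+1)/2=\dim\mathcal{R}\le5RN$.
\end{proof}

The lower bound extends to other meshes. Recall that a graph has an $N\times N$ grid minor if it contains disjoint connected sets $B_i$, $i\in V$, with an edge between $B_i$ and $B_j$ whenever $|i-j|=1$.

\begin{theorem}\label{thm:minor}
Consider a graph with an $N\times N$ grid minor. Let $A$ have algebraically independent entries on the diagonal and in both positions of each edge, and zeros elsewhere. Then every solution of \eqref{eq:skew} has a row with at least $(N+1)/2$ nonzeros.
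\end{theorem}
\begin{proof}
Let $X$ contain one vertex from each $B_i$, $i\in D_N$. Lemma \ref{lem:count} and the proof that $g_kg_k^T\in\mathcal{R}$ do not depend on the graph. It remains to show that the $g_kg_k^T$ span the symmetric matrices of order $N$. This is the nonvanishing of a rational function of $A$ with rational coefficients, so one example supported in the pattern suffices.

Let the columns of $E$ be the indicator vectors of the sets $B_i$. Let $\Lambda$ be the direct sum of their graph Laplacians and of the identity on the remaining vertices. Then $\Lambda$ is symmetric, and its kernel is the range of $E$. Choose $A'$ in the pattern such that $E^TA'E$ is a generic five-point matrix. By the Schur complement formula,
\begin{equation*}
(A'+\varepsilon^{-1}\Lambda)^{-1}\to E(E^TA'E)^{-1}E^T\qquad\text{as }\varepsilon\to0.
\end{equation*}
The limit has the spanning property by the preceding proof, and the property persists for small $\varepsilon>0$.
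\end{proof}

\section{Classification of sparse admissible preconditioners}\label{sec:class}

We now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_1$ such that the following holds for every generic five-point matrix $A$ and every admissible $P$.
\begin{enumerate}
\item[(a)] If $P$ has radius at most $R$, where $1\le R\le N/20$, then $P=SA^T$, where $S^T=\pm S$ and $S$ has radius at most $R-1$.
\item[(b)] If $P$ is $s$-sparse and $N\ge c_1s^6$, then $P=SA^T$, where $S^T=\pm S$ and $S$ is $s^2$-sparse.
\item[(c)] If $P^{-1}$ is $s$-sparse and $N\ge c_1s^6$, then $A^{-1}=PS$, where $S$ has at most $(s+6)^2$ nonzeros per row.
\end{enumerate}
\end{theorem}

The content of the theorem is the sparsity of $S$. The converse of (a) is immediate for invertible $S$. For fixed $s$ and large $N$, part (b) covers scalings, permutations and sparse approximate inverses. Part (c) covers Gauss--Seidel, SSOR and incomplete factorizations with bounded fill.

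The proof studies a matrix $W$ for which $AW$ is sparse. Away from a small set, each column of $W$ is generated by a few sources, as in Lemma \ref{lem:source}. Symmetry of $W$ couples the sources of distant columns. The following lemma shows that enough such couplings force the sources to vanish.

\begin{lemma}\label{lem:tour}
Let $A$ be generic, $1\le t\le N$, and $d,L\ge1$. Let $X$ be a disjoint union of sets $X_1,\dots,X_{2d+1}$ with $|X_c|=L$, and let $C$ be a disjoint union of sets $C_1,\dots,C_{2d+1}$ with $|C_c|\le dL$. Assume that each of $X$ and $C$ misses $\Omega_{t-1}$ and is linked to $D_t$. If matrices $Z_c\in\mathbb{R}^{C_c\times X_c}$ satisfy, for a fixed sign,
\begin{equation}\label{eq:tour}
G_{X_{c'}C_c}Z_c=\pm\big(G_{X_cC_{c'}}Z_{c'}\big)^T\qquad\text{for all }c\ne c',
\end{equation}
then all $Z_c$ are zero.
\end{lemma}
\begin{proof}
We first show that the entries of $G_{XC}$ are algebraically independent. Otherwise, let $f$ be a nonzero polynomial over $\mathbb{Q}$ of least degree with $f(G_{XC})=0$. Let $f_{xy}$ be its partial derivatives at $G_{XC}$. Lemma \ref{lem:count}, with no parameters, gives
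\begin{equation*}
\sum_{x\in X,\,y\in C}f_{xy}\,G_{xi}G_{jy}=0\qquad\text{for }|i-j|\le1.
\end{equation*}
On $\Omega_t$, the rows of $G$ indexed by $X$ lie in $\mathcal{H}_t(A^T)$, and the columns indexed by $C$ lie in $\mathcal{H}_t(A)$. Both families are independent by Lemma \ref{lem:link}. By Lemma \ref{lem:prod}(b), all $f_{xy}$ vanish, which contradicts the choice of $f$.

The minors of the linear system \eqref{eq:tour} are integer polynomials in $G_{XC}$. It is therefore enough to find one matrix which, substituted for $G_{XC}$, leaves only the zero solution. Read the indices modulo $2d+1$. For each $c$, choose the blocks $G_{X_{c'}C_c}$, $c'=c+1,\dots,c+d$, so that together they have full column rank. This is possible since $|C_c|\le dL$. Set all other blocks to zero. For these $c'$, the right side of \eqref{eq:tour} vanishes, and hence $Z_c=0$.
\end{proof}

\subsection{Local patterns}

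\begin{theorem}\label{thm:local}
Let $A$ be generic and $1\le R\le N/20$. If $W^T=\pm W$ and $AW$ has radius at most $R$, then $W$ has radius at most $R-1$.
\end{theorem}
\begin{proof}
We begin with columns indexed by the top line of the grid. For $c=1,\dots,5$, let
\begin{equation*}
X_c=\{(i_1,N):\ 4Rc-3R<i_1\le4Rc-R\},
\end{equation*}
and let $C_c$ be the set of points at distance exactly $R$ from $X_c$. Then $|X_c|=2R$, and different sets $X_c$ are more than $2R$ apart. The set $C_c$ consists of one point on each vertical line $4Rc-4R<i_1\le4Rc$. Points of $X_c$ have level at least $N+R$, so points of $C_c$ have level at least $N$. Vertical paths link each of $\bigcup X_c$ and $\bigcup C_c$ to $D_N$.

By Lemma \ref{lem:source}(a), there are matrices $Z_c$ such that $W_{jX_c}=G_{jC_c}Z_c$ whenever $j$ is at distance at least $R$ from $X_c$. The symmetry of $W$ gives \eqref{eq:tour}. Lemma \ref{lem:tour}, with $t=N$, $d=2$ and $L=2R$, yields
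\begin{equation}\label{eq:top}
W_{jX_c}=0\qquad\text{if $j$ is at distance at least $R$ from $X_c$}.
\end{equation}

Next, consider any column $j$. At least four of the sets $X_c$ are at distance at least $R$ from $j$. By \eqref{eq:top} and symmetry, the column vanishes on their union $Z$, which meets at least $8R$ vertical lines. The at most $4R$ points at distance $R$ from $j$ separate $F=\{i:|i-j|\le R\}$ from $Z$. By \eqref{eq:hull} and Lemma \ref{lem:source}(b), the support of the column is at distance less than $8R$ from $F$. Thus, if $W\ne0$, the number $R'=\max\{|i-j|:W_{ij}\ne0\}$ satisfies $R'<9R$.

Finally, suppose that $R'\ge R$, and take $W_{ij}\ne0$ with $|i-j|=R'$. After reflecting the grid, we may assume that $k:=\ell(i)=\ell(j)+R'$. The column $w=We_j$ vanishes at all levels above $k$, and $Aw$ vanishes on $D_{k+1}$. Any two consecutive points of $D_k$ are the only neighbors in $D_k$ of some point of $D_{k+1}$. The equation at that point shows that $w$ vanishes at both or at neither. Hence $w$ has no zero on $D_k$.

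If $k<N$, the point $(k+1,1)$ has exactly one neighbor in $D_k$, and its equation fails. So $k\ge N$. The same argument for column $i$, with the grid rotated by a half turn, gives $\ell(j)\le N$. Consequently $|D_k|=2N-k\ge N-R'$. On the other hand, all points of $D_k$ are within distance $R'$ of $j$, which leaves at most $R'+1$ points at that level. Thus $N\le2R'+1<18R$, a contradiction.
\end{proof}

\subsection{Arbitrary patterns}

The next theorem includes orthogonal matrices, which arise in part (c) of Theorem \ref{thm:main} through the Cayley transform.

\begin{theorem}\label{thm:sparse}
There is an absolute constant $c_0\ge3$ with the following property. Let $A$ be generic, $s\ge1$, and $N\ge c_0s^6$. If $W$ is symmetric, skew-symmetric or orthogonal, and $AW$ is $s$-sparse, then each column of $W$ has at most $s^2$ nonzeros.
\end{theorem}
\begin{proof}
All implied constants below are absolute. Let $t=s(2s+1)$, so that $s<t\le N$. Write $w^x=We_x$, and let $F_x$ be the support of $Aw^x$. Call $x$ \emph{local} if the support of $w^x$ has at most $s^2$ points, all at distance less than $2s$ from $F_x$. Otherwise call $x$ \emph{global}. We show that no index is global.

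The set $F_x$ separates itself from any set and has at most $s$ points. Applying Lemma \ref{lem:source}(b) to the zero set of $w^x$, we see that a column with more than $s^2$ zeros is local. Hence
\begin{equation}\label{eq:dense}
\text{a global column has at least }N^2-s^2\text{ nonzeros}.
\end{equation}
We prove the following Claims.
\begin{enumerate}
\item[(a)] Let $Y_1,\dots,Y_{2s+1}$ be sets of at most $s$ points, each linked to $D_t$, and pairwise at distance at least $2t$. Then their union $Y$ is linked to $D_t$.
\item[(b)] There are no global indices $x_1,\dots,x_{2s+1}$ such that the sets $F_{x_c}\cup\{x_c\}$ are at distance more than $2t+4s$ from each other and from $\Omega_t$.
\end{enumerate}

Suppose that Claim (a) fails. Then a set $C$ with $|C|<|Y|\le t$ separates $Y$ from $D_t$. By \eqref{eq:hull}, $D_t\not\subset\overline C$, so $Y\subset\overline C$. Let $C^{(c)}$ be the part of $C$ in the components of $\overline C$ that meet $Y_c$. These parts are disjoint, since the components have diameter less than $2t$. The first point in $C$ of a path from $Y_c$ to $D_t$ belongs to $C^{(c)}$. Thus $|C^{(c)}|\ge|Y_c|$, and $|C|\ge|Y|$, a contradiction.

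Suppose that Claim (b) fails. Let $C_c$ be a smallest set separating $F_{x_c}$ from $D_t$. Since $|C_c|\le s<t$, Lemma \ref{lem:source}(b) applies. It gives $w^{x_c}=G_{VC_c}z_c$ on $D_t$ and outside $\overline{C_c}$, and $\overline{C_c}$ lies at distance less than $2s$ from $F_{x_c}$. We have $z_c\ne0$ because $x_c$ is global. The sets $X=\{x_1,\dots,x_{2s+1}\}$ and $C=\bigcup C_c$ miss $\Omega_t$, and both are linked to $D_t$ by Claim (a).

If $W^T=\pm W$, then $W_{x_{c'}x_c}=G_{x_{c'}C_c}z_c$ for $c'\ne c$ gives \eqref{eq:tour} with $L=1$ and $d=s$. Lemma \ref{lem:tour} contradicts $z_c\ne0$.

If $W$ is orthogonal, let $B=AW$, and let $p$ list the at most $s(2s+1)$ nonzeros of $B_{VX}$. Then
\begin{equation*}
\Phi(A,p)=(GB_{VX})^T(GB_{VX})-I=0.
\end{equation*}
In the direction $\dot A=Ae_ke_k^T$, the derivative of $\Phi$ is $-2W_{kX}^TW_{kX}$. The columns $w^{x_c}$ restrict to elements of $\mathcal{H}_t(A)$. These are independent, since $G_{D_tC}$ has full column rank, the $C_c$ are disjoint, and $z_c\ne0$. By Lemma \ref{lem:prod}(a), the derivatives span a space of dimension $(s+1)(2s+1)$. This exceeds the length of $p$ and contradicts Lemma \ref{lem:count}. Claim (b) is proved.

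Now take a maximal family of global indices that are separated as in Claim (b). It has at most $2s$ members. Only $O(s^6)$ points are within distance $2t+4s$ of $\Omega_t$ or of the corresponding sets $F_{x_c}\cup\{x_c\}$. By maximality, $F_x\cup\{x\}$ contains one of these points for every global $x$. Each point belongs to at most $s+1$ such sets. Hence there are $O(s^7)$ global indices. Also, each point is within distance $2s$ of $O(s^3)$ sets $F_x$, so it lies in the support of $O(s^3)$ local columns.

Assume that a global index exists. If $W^T=\pm W$, then every row, and so every column, has $O(s^7)$ nonzeros. By \eqref{eq:dense}, $N^2=O(s^7)$. If $W$ is orthogonal, consider
\begin{equation*}
\Pi=\sum_{x\text{ global}}w^x(w^x)^T=I-\sum_{x\text{ local}}w^x(w^x)^T.
\end{equation*}
The first expression and \eqref{eq:dense} show that $\Pi$ has rank $O(s^7)$ and at least $N^2-s^2$ positive diagonal entries. The second shows that $\Pi$ is $s'$-sparse with $s'=O(s^5)$. A greedy choice gives an invertible diagonal principal submatrix of order at least $(N^2-s^2)/s'$. Thus $N^2=O(s^{12})$. Both conclusions are impossible if $c_0$ is large enough.
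\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $c_1=6^6c_0$. In (a) and (b), Theorem \ref{thm:lower} excludes a nonzero shift, since $10R<N+1$ and $s<(N+1)/2$, respectively. Thus $(AP)^T=\pm AP$. Let $S=PG^T$. Then $AP=ASA^T$, so $S^T=\pm S$. Moreover, $AS^T=P^T$. Theorems \ref{thm:local} and \ref{thm:sparse}, with $W=S^T$, give (a) and (b).

In (c), let $S=(AP)^{-1}$, so that $A^{-1}=PS$ and $A^TS^T=P^{-T}$. If $S^T=\pm S$, apply Theorem \ref{thm:sparse} to $A^T$ and $W=S^T$. Otherwise $AP=\tau I+K$ with $\tau\ne0$, and
\begin{equation*}
U=I-2\tau S=(K-\tau I)(K+\tau I)^{-1}
\end{equation*}
is orthogonal. The matrix $A^TU^T=A^T-2\tau P^{-T}$ is $(s+5)$-sparse, and $N\ge c_0(s+5)^6$. By Theorem \ref{thm:sparse}, each row of $U$ has at most $(s+5)^2$ nonzeros. The bound for $S=(I-U)/(2\tau)$ follows.
\end{proof}

\begin{remark}
For the variant NGMRESr of \cite{he}, which minimizes $\|P(Ax-b)\|$, the corresponding hypothesis is \eqref{eq:adm} with $PA$ in place of $AP$. It says that $P^T$ is admissible for $A^T$. Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:main} therefore apply with rows and columns exchanged, and the two forms become $P=A^TS$ and $A^{-1}=SP$.
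\end{remark}

\subsection{Conditioning}

It remains to ask whether a good choice of the local weight $S$ can avoid the squaring of the condition number. Let $\sigma_{\min}$ be the smallest singular value of $A$. Let $\mu$ be the minimum of $\|Aw\|$ over unit vectors $w$ supported in $3R$ consecutive vertical lines.

\begin{theorem}\label{thm:cond}
Let $A$ be an invertible five-point matrix and $1\le R\le N/20$. Let $P=SA^T$, where $S$ is symmetric, invertible and of radius at most $R-1$, and put $\eta=3\sigma_{\min}^2/\mu^2$. If $M=AP$ is definite, its condition number is at least $1/\eta$. If $M$ is indefinite, and $-\lambda_-$ and $\lambda_+$ are its negative and positive eigenvalues closest to zero, then $\lambda_-\lambda_+\le2\eta\|M\|^2$.
\end{theorem}
\begin{proof}
Let $B$ have radius at most $R$. Split a vector $f$ into pieces $f_l$ supported in disjoint strips of $R$ vertical lines, the last strip being possibly narrower. Each $Bf_l$ is supported in $3R$ consecutive lines, and no point lies in more than three of these supports. Therefore
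\begin{equation*}
\|Bf\|^2\le3\sum_l\|Bf_l\|^2\le\frac3{\mu^2}\sum_l\|ABf_l\|^2\le\frac3{\mu^2}\|AB\|^2\|f\|^2.
\end{equation*}
Taking $B=P$, and then $B=S$ with $AS=P^T$, we get $\|P\|\le\sqrt3\|M\|/\mu$ and $\|S\|\le3\|M\|/\mu^2$. Let $u$ be a unit vector with $\|A^Tu\|=\sigma_{\min}$. From $M=ASA^T=P^TA^T$,
\begin{equation*}
|u^TMu|\le\eta\|M\|,\qquad\|Mu\|^2\le\eta\|M\|^2.
\end{equation*}
The first inequality settles the definite case. In the indefinite case, the matrix $(M+\lambda_-I)(M-\lambda_+I)$ is positive semidefinite. Hence
\begin{equation*}
\lambda_-\lambda_+\le\|Mu\|^2+(\lambda_--\lambda_+)u^TMu\le2\eta\|M\|^2.\qedhere
\end{equation*}
\end{proof}

Table \ref{tab:sum} collects the structural results.

\begin{table}[H]
\footnotesize
\centering
\caption{Admissible preconditioners for a generic five-point matrix on an $N\times N$ grid.}\label{tab:sum}
\begin{tabular}{l|c|l}
\hline
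Preconditioner & Range & Conclusion\\
\hline
nonzero shift, any pattern & all $N$ & least number of nonzeros is in $[N^3/3,\,9N^3]$\\
\hline
$P$ of radius at most $R$ & $1\le R\le N/20$ & $P=SA^T$, $S$ of radius at most $R-1$\\
\hline
$P$ is $s$-sparse & $N\ge c_1s^6$ & $P=SA^T$, $S$ is $s^2$-sparse\\
\hline
$P^{-1}$ is $s$-sparse & $N\ge c_1s^6$ & $A^{-1}=PS$, $O(s^2)$ nonzeros per row of $S$\\
\hline
\end{tabular}
\end{table}

\section{Convection-diffusion examples}\label{sec:examples}

Consider the equation $-\nu\Delta u+\sigma_1u_x+\sigma_2u_y+\sigma_0u=f$ on the unit square with zero boundary values. Let $h=1/(N+1)$, $v_1=(1,0)$ and $v_2=(0,1)$. Centered differences, multiplied by $h^2$, give the five-point matrix
\begin{equation}\label{eq:cd}
a_{ii}=4\nu(i)+h^2\sigma_0(i),\qquad a_{i,i\pm v_l}=-\nu(i)\pm\frac h2\sigma_l(i),\quad l=1,2.
\end{equation}
We write $A_0$ for the Laplacian, that is, for $\nu=1$ and $\sigma_0=\sigma_1=\sigma_2=0$.

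\subsection{Variable coefficients}

For $N\ge3$, the matrices \eqref{eq:cd} are never generic, because in each interior row the horizontal and the vertical off-diagonal entries have the same sum. A column scaling removes this relation.

\begin{theorem}\label{thm:cd}
For almost every choice of the nodal values of $\nu,\sigma_0,\sigma_1,\sigma_2$, the conclusions of Theorems \ref{thm:lower} and \ref{thm:main} hold for the matrix \eqref{eq:cd}.
\end{theorem}
\begin{proof}
Let $\Theta$ be diagonal and invertible. Then $P$ is admissible for $A$ if and only if $\Theta^{-1}P$ is admissible for $A\Theta$. This substitution preserves $AP$ and the patterns of $P$ and $P^{-1}$, and $\Theta^{-1}P=S(A\Theta)^T$ means $P=(\Theta S\Theta)A^T$. So it suffices to show that, for almost all coefficients, some $A\Theta$ is generic.

Let $\tilde A$ be a five-point matrix close to $A_0$. For the points $i$ with four neighbors, in order of increasing $i_1$, solve
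\begin{equation*}
\tilde a_{i,i+v_1}\theta_{i+v_1}+\tilde a_{i,i-v_1}\theta_{i-v_1}=\tilde a_{i,i+v_2}\theta_{i+v_2}+\tilde a_{i,i-v_2}\theta_{i-v_2}
\end{equation*}
for $\theta_{i+v_1}$, with all remaining entries of $\theta$ equal to one. By continuity, all entries of $\theta$ are close to one. The matrix $\tilde A\,\mathrm{diag}(\theta)$ has the form \eqref{eq:cd}, since \eqref{eq:cd} imposes only this relation on rows with four neighbors and no relation on other rows.

Thus the image of the polynomial map $(\nu,\sigma_0,\sigma_1,\sigma_2,\Theta)\mapsto A\Theta$ contains a neighborhood of $A_0$. Each of the countably many nonzero polynomials over $\mathbb{Q}$ in the five-point entries therefore vanishes at $A\Theta$ only on a null set of parameters. Fubini's theorem completes the proof.
\end{proof}

\begin{example}
Let the coefficients be bounded, and let $\nu$ be bounded below by a positive constant, uniformly in $N$. Write $A=\mathrm{diag}(\nu)(A_0+E)$. Then
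\begin{equation*}
\|Ew\|=O\big(h(w^TA_0w)^{1/2}+h^2\|w\|\big).
\end{equation*}
The lowest eigenvector of $A_0$ gives $\sigma_{\min}=O(N^{-2})$. A unit vector $w$ supported in $3R$ consecutive vertical lines satisfies
\begin{equation*}
w^TA_0w\ge4\sin^2\frac{\pi}{6R+2}\ge\frac1{4R^2}.
\end{equation*}
If $R/N$ is small enough, then $|w^TEw|\le\frac12w^TA_0w$ for such $w$, so $\mu$ is at least a constant times $R^{-2}$. Hence $\eta=O((R/N)^4)$. By Theorems \ref{thm:cd} and \ref{thm:cond}, for almost all such coefficients, every $P$ of radius at most $R$ that makes $AP$ symmetric definite gives a condition number of at least a constant times $(N/R)^4$. For comparison, the condition number of $A_0$ is of order $N^2$.
\end{example}

\subsection{Constant coefficients}

\begin{example}
The exceptional set cannot be omitted. The nonsymmetric test problem of \cite{he} is \eqref{eq:cd} with $\nu=1$, $\sigma_0=0$ and $h\sigma_1=h\sigma_2=1$. Its off-diagonal entries are $a_{i,i+v_l}=-1/2$ and $a_{i,i-v_l}=-3/2$, so $P=\mathrm{diag}(3^{i_1+i_2})$ makes $AP$ symmetric. The permutation that rotates the grid by a half turn does the same, as for any two-level Toeplitz matrix \cite{pestana}. By Theorem \ref{thm:cd}, for large $N$, there are arbitrarily small perturbations of the nodal coefficients after which no diagonal matrix and no permutation is admissible. Indeed, $S=PA^{-T}$ would then have no zero entry, by Lemma \ref{lem:link} applied to $A\Theta$.
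\end{example}

\begin{remark}
The Euclidean norm in the least-squares problem also matters. If $(A+A^T)/2$ is positive definite and $P$ is its inverse, then $P^{-1}$ is sparse and $AP-I$ is skew-adjoint for the inner product $u^TPv$. This is the structure used by Concus and Golub \cite{concus} and Widlund \cite{widlund}. Theorem \ref{thm:main}(c) shows that, for large generic five-point matrices, a sparse splitting can produce this structure in the Euclidean inner product only if it already gives a direct solver.
\end{remark}

\section{Conclusion}\label{sec:con}

We have examined how sparse a preconditioner can be if it satisfies the hypothesis under which NGMRES(1) is known to reproduce GMRES. For generic five-point matrices, a nonzero shift requires of order $N^3$ nonzeros, and this order is attained. Within the stated ranges of $R$ and $s$, a local or sparse admissible preconditioner leads to weighted normal equations, and one with a sparse inverse amounts to a direct solver.

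Several questions remain open. We do not claim that the condition $N\ge c_1s^6$ is sharp. The classification is proved only for two-dimensional grids, although the bounds for a nonzero shift have versions for general graphs. Theorem \ref{thm:main} also does not cover preconditioners, such as multigrid cycles, for which both $P$ and $P^{-1}$ are dense.

\begin{thebibliography}{99}

\bibitem{boyer} J. Boyer, J. J. Garzella, and F. Guevara Vasquez. On the solvability of the discrete conductivity and Schr\"odinger inverse problems. arXiv:1510.02848, 2015.

\bibitem{concus} P. Concus and G. H. Golub. A generalized conjugate gradient method for nonsymmetric systems of linear equations. In \emph{Computing Methods in Applied Sciences and Engineering}, pages 56--65. Springer, 1976.

\bibitem{curtis} E. B. Curtis and J. A. Morrow. The Dirichlet to Neumann map for a resistor network. \emph{SIAM J. Appl. Math.}, 51:1011--1029, 1991.

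\bibitem{dopico} F. Dopico and F. Uhlig. Computing matrix symmetrizers, part 2: New methods using eigendata and linear means; a comparison. \emph{Linear Algebra Appl.}, 504:590--622, 2016.

\bibitem{faber} V. Faber and T. Manteuffel. Necessary and sufficient conditions for the existence of a conjugate gradient method. \emph{SIAM J. Numer. Anal.}, 21:352--362, 1984.

\bibitem{george} A. George. Nested dissection of a regular finite element mesh. \emph{SIAM J. Numer. Anal.}, 10:345--363, 1973.

\bibitem{greifhe} C. Greif and Y. He. Convergence properties of nonlinear GMRES applied to linear systems. Preprint, 2025.

\bibitem{he} Y. He. Properties of nonlinear GMRES applied to the preconditioned Richardson iteration. arXiv:2603.25983, 2026.

\bibitem{lang} S. Lang. \emph{Algebra}. Springer, revised third edition, 2002.

\bibitem{mm} M. Manguo\u{g}lu and V. Mehrmann. A two-level iterative scheme for general sparse linear systems based on approximate skew-symmetrizers. \emph{Electron. Trans. Numer. Anal.}, 54:370--391, 2021.

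\bibitem{pestana} J. Pestana. Preconditioners for symmetrized Toeplitz and multilevel Toeplitz matrices. \emph{SIAM J. Matrix Anal. Appl.}, 40:870--887, 2019.

\bibitem{pestanawathen} J. Pestana and A. J. Wathen. A preconditioned MINRES method for nonsymmetric Toeplitz matrices. \emph{SIAM J. Matrix Anal. Appl.}, 36:273--288, 2015.

\bibitem{taussky} O. Taussky and H. Zassenhaus. On the similarity transformation between a matrix and its transpose. \emph{Pacific J. Math.}, 9:893--896, 1959.

\bibitem{woude} J. W. van der Woude. A graph-theoretic characterization for the rank of the transfer matrix of a structured system. \emph{Math. Control Signals Systems}, 4:33--40, 1991.

\bibitem{washio} T. Washio and C. W. Oosterlee. Krylov subspace acceleration for nonlinear multigrid schemes. \emph{Electron. Trans. Numer. Anal.}, 6:271--290, 1997.

\bibitem{widlund} O. Widlund. A Lanczos method for a class of nonsymmetric systems of linear equations. \emph{SIAM J. Numer. Anal.}, 15:801--812, 1978.

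\end{thebibliography}

\end{document}
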